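\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathbb{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Mignot Theorem for Pseudomonotone Operators and their Polars}
\author{Claude}
\date{Autonomous unpublished manuscript}

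\begin{document}
\maketitle

\begin{abstract}
Mignot's theorem states that a monotone operator on $\R^n$ is differentiable at almost every point of its domain. We prove its counterpart for pseudomonotone and quasimonotone operators, with no hypothesis of continuity or maximality and none on the domain. At almost every point where the operator is not zero, its direction has a positive semidefinite derivative along the hyperplane that it defines, and the same expansion holds for the whole pseudomonotone polar. Displacements across the hyperplane enter the remainder through their square root, and we show that this is optimal. As applications, we obtain an Alexandrov theorem for quasiconvex functions, the existence almost everywhere of the Slutsky matrix under the weak axiom of revealed preference, and a sensitivity theorem for variational inequalities.
\end{abstract}

\section{Introduction}
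Karamardian's pseudomonotonicity~\cite{Kar} is a standard hypothesis for variational inequalities, and in demand theory it is a form of the weak axiom of revealed preference; see the survey~\cite{HSW}. A basic problem of the subject is to decide how much of the theory of monotone operators survives under it. For this purpose Bueno and Cotrina~\cite{BC} introduced the pseudomonotone polar $T^\rho$. When $T$ is pseudomonotone, $T^\rho$ is the union of all its pseudomonotone extensions, so the regularity of $T^\rho$ is the regularity that pseudomonotonicity alone can force.

For monotone operators on $\R^n$ the central regularity result is Mignot's theorem on differentiability almost everywhere~\cite{Mig}, which contains the theorems of Rademacher and Alexandrov; see~\cite{AA} and \cite[Chapter~12]{RW}. The results we know for generalized monotone operators stop at order zero. Under suitable assumptions, Hadjisavvas~\cite{Had} obtained upper semicontinuity and generic single-valuedness up to equivalence, and Aussel and Eberhard~\cite{AE} obtained single-directionality on a dense $G_\delta$ set. Crouzeix's theorem~\cite{Cro} that quasiconvex functions are differentiable almost everywhere provides a gradient, but not a derivative of it. The first order criteria for pseudomonotonicity assume a differentiable~\cite{CF} or locally Lipschitz~\cite{LS} map, as does the theory of the Slutsky matrix in~\cite{KMS,Hos}. Rockafellar's integration theorem has recently been given a general quasiconvex version by De Pascale and Pegon~\cite{DP}, but we are not aware of one for Mignot's theorem.

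Only the direction of a pseudomonotone operator can be regular, since its values may be rescaled at will. Even for the direction, the literal analogue of Mignot's theorem is false: we give a continuous example whose direction is differentiable nowhere. The purpose of this paper is to prove the correct statement. Let $T:\R^n\tos\R^n$ be any pseudomonotone operator. For almost every $x$ in its domain that is not a zero of $T$, there are a unit vector $u$ and a positive semidefinite matrix $A$, acting on $u^\perp$, such that
\begin{equation}\label{eq:main}
\frac{y^*}{|y^*|}=u+A(y-x)+o\Big(|y-x|+|\inner{y-x}{u}|^{1/2}\Big)
\end{equation}
as $y\to x$, uniformly in $y^*\in T^\rho(y)$ (Theorems~\ref{thm:main} and~\ref{thm:pseudo}). Thus all the maximal extensions of $T$ agree to first order at $x$. The derivative obeys an integral bound that depends only on the dimension, and the remainder cannot be improved by any fixed modulus.

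The proof starts from the observation that the quasimonotone relation is a cone condition in a Heisenberg group. A nonlinear version of Minty's change of variables~\cite{Min} then turns the operator into an intrinsic Lipschitz graph in the sense of Franchi, Serapioni and Serra Cassano~\cite{FSS}. Vittone~\cite{Vit} proved a Rademacher theorem for such graphs by means of currents and Rumin's complex, and his results could be used in place of our Theorem~\ref{thm:tangent}. We give instead a short direct proof, based on the Jacobians of a family of projections. Its general plan, which is to leave finitely many candidates for the tangent and to conclude by connectedness, is Vittone's. The link between intrinsic graphs and Burgers' equation goes back to~\cite{ASV}, and a parabolic remainder like that in~\eqref{eq:main} occurs in Krylov's version of Alexandrov's theorem~\cite{Kry}.

After the preliminaries, section~3 describes the group structure and section~4 determines the tangent sets of a quasimonotone graph. Section~5 contains the main theorems, and section~6 shows that they are sharp. Section~7 deals with demand correspondences and variational inequalities.

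\section{Preliminary definitions and notations}
Throughout, $n\geq2$, the space $\R^n$ is identified with its dual, and $\Leb$ is Lebesgue outer measure. A matrix $A$, not necessarily symmetric, is \emph{positive semidefinite} if $\inner{h}{Ah}\geq0$ for all $h$. Its operator norm is $|A|$. For a unit vector $u$, the orthogonal projection onto $u^\perp$ is $P_u$.

An operator $T:\R^n\tos\R^n$ is identified with its graph. We write
\[
Z_T=\{x\::\:0\in T(x)\},\qquad D_T=\{x\::\:T(x)\setminus\{0\}\neq\emptyset\},
\]
so that $\dom(T)=Z_T\cup D_T$. Two pairs $(x,x^*)$ and $(y,y^*)$ are \emph{quasimonotonically related} if
\begin{equation}\label{eq:rel}
\min\{\inner{y-x}{x^*},\inner{x-y}{y^*}\}\leq0,
\end{equation}
and \emph{pseudomonotonically related} if this minimum is negative or both products vanish. The \emph{quasimonotone polar} $T^\nu$ and the \emph{pseudomonotone polar} $T^\rho$ consist of the pairs related, in the respective sense, to every element of $T$; see~\cite{BC,BC2}. Clearly $T^\rho\subset T^\nu$. The operator is \emph{quasimonotone} if $T\subset T^\nu$, and \emph{pseudomonotone} if $T\subset T^\rho$. It is \emph{cyclically quasimonotone} if $\min_i\inner{x_{i+1}-x_i}{x_i^*}\leq0$ for every finite cycle of pairs $(x_i,x_i^*)\in T$.

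Relation~\eqref{eq:rel} is preserved under limits and under positive rescaling of $x^*$ and $y^*$. It is also preserved under affine changes of variables, when $x^*$ and $y^*$ are pulled back by the transpose of the linear part. The same is true of the cyclic condition.

The next example shows that one cannot reduce to convex domains by extending the operator.

\begin{example}
Identify $\R^2$ with $\mathbb{C}$, let $x_0,x_1,x_2$ be the cube roots of unity, and let $T=\{(x_j,(i-\frac12)x_j)\::\:j=0,1,2\}$. For any two of these pairs, one of the products in~\eqref{eq:rel} equals $\frac34-\frac{\sqrt3}{2}<0$, so $T$ is pseudomonotone. An element $x^*\in T^\rho(0)$ would satisfy $\inner{x_j}{x^*}<0$ for every $j$. Hence $T^\rho(0)=\emptyset$.
\end{example}

\begin{definition}\label{def:diff}
An operator $T$ is \emph{tangentially differentiable} at $x$, with \emph{direction} a unit vector $u$ and \emph{derivative} a matrix $A=P_uAP_u$, if for every $\varepsilon>0$ there is a neighbourhood $U$ of $x$ such that
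\[
\Big|\frac{y^*}{|y^*|}-u-A(y-x)\Big|\leq\varepsilon\Big(|y-x|+|\inner{y-x}{u}|^{1/2}\Big)
\]
for all $y\in U$ and all $y^*\in T(y)\setminus\{0\}$.
\end{definition}

The choice $y=x$ shows that the nonzero elements of $T(x)$ are then positive multiples of $u$. A single-valued map that is differentiable and nonzero at $x$ satisfies the definition with $A=P_uDT(x)P_u/|T(x)|$.

Limits of sets are taken in the sense of Painlev\'e and Kuratowski. Thus $E_k\to E$ if every point of $E$ is a limit of points $e_k\in E_k$, and every cluster point of such a sequence lies in $E$. With this convergence, the closed subsets of a Euclidean space that contain the origin form a compact metrizable space~\cite[Chapter~4]{RW}.

\section{The group structure of the quasimonotone relation}
Let $m=n-1$ and $\He=\R^m\times\R\times\R^m$. We identify $\xi=(z,t,p)\in\He$ with the pair $((z,t),(p,1))\in\R^n\times\R^n$, so that subsets of $\He$ are operators. The product
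\[
(z,t,p)(h,s,q)=(z+h,\;t+s-\inner{h}{p},\;p+q)
\]
makes $\He$ a Heisenberg group, and
\[
(z,t,p)^{-1}(z',t',p')=(z'-z,\;t'-t+\inner{z'-z}{p},\;p'-p).
\]
If $\xi^{-1}\xi'=(h,s,q)$, the two products in~\eqref{eq:rel} are $s$ and $-s-\inner{h}{q}$. Therefore $\xi$ and $\xi'$ are quasimonotonically related if, and only if, $\xi^{-1}\xi'$ belongs to the closed set
\[
\K=\He\setminus\{(h,s,q)\::\:0<s<-\inner{h}{q}\}.
\]
The dilations $\delta_r(z,t,p)=(rz,r^2t,rp)$, $r>0$, are automorphisms that preserve $\K$. Hence left translations and dilations preserve quasimonotone sets.

Let $\Pi(z,t,p)=(z,t)$. The group acts on $\R^n$ by the volume-preserving affine maps
\[
(z,t,p)\cdot(h,s)=(z+h,\;t+s-\inner{h}{p}).
\]
For a symmetric $m\times m$ matrix $Q$, define
\[
F_Q(z,t,p)=\big(z+Qp,\;t-\tfrac12\inner{p}{Qp},\;p\big),\qquad \Pi_Q=\Pi\circ F_Q .
\]
Direct substitution shows that $F_Q$ is an automorphism commuting with dilations, that $F_Q\circ F_R=F_{Q+R}$, and that
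\begin{equation}\label{eq:equiv}
\Pi_Q(\xi\zeta)=F_Q(\xi)\cdot\Pi_Q(\zeta).
\end{equation}
Finally, put $\|(z,t,p)\|=\max\{|z|,|t|^{1/2},|p|\}$ and
\[
\B_r=\{\zeta\::\:\|\zeta\|\leq r\},\qquad C_r=\Pi(\B_r),\qquad C_Q(\xi,r)=F_Q(\xi)\cdot C_r.
\]
The \emph{box} $C_Q(\xi,r)$ is a slanted cylinder with centre $\Pi_Q(\xi)$ and volume $r^{n+1}\Leb(C_1)$.

From now on $Q$ denotes a symmetric positive definite matrix, and $R$ an arbitrary symmetric one. The maps $\Pi_Q$ take the place of Minty's map $(x,x^*)\mapsto x+x^*$.

\begin{lemma}\label{lem:cone}
There is a constant $c$ such that, for all $r\geq0$,
\[
\zeta\in\K,\quad \Pi_Q(\zeta)\in C_r\quad\Longrightarrow\quad\zeta\in\B_{cr}.
\]
The same $c$ serves for all $Q$ in a compact set of positive definite matrices.
\end{lemma}
\begin{proof}
Suppose that $\Pi_Q(h,s,q)=0$. Then $h=-Qq$ and $-\inner{h}{q}=\inner{q}{Qq}=2s$. If $q\neq0$, this gives $0<s<-\inner{h}{q}$. So the origin is the only zero of $\Pi_Q$ in $\K$. The lemma follows by compactness of $\{\zeta\in\K:\|\zeta\|=1\}$ and by dilation.
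\end{proof}

Fix a nonempty closed quasimonotone set $\Gamma\subset\He$. By~\eqref{eq:equiv} and Lemma~\ref{lem:cone}, the restriction of $\Pi_Q$ to $\Gamma$ is injective and proper. It is therefore a homeomorphism onto a closed subset of $\R^n$, and
\[
\mu_Q(E)=\Leb(\Pi_Q(E))
\]
defines a locally finite Borel measure on $\Gamma$. We write $\mu=\mu_I$.

Although the slant of the boxes varies from point to point, the next lemma allows us to treat them as balls.

\begin{lemma}\label{lem:engulf}
There is a constant $c'$, depending only on $Q$, with the following property. If $\xi,\xi'\in\Gamma$, $0<r'\leq2r$, and $C_Q(\xi',r')$ meets $C_Q(\xi,r)$, then $\xi'\in\xi\B_{c'r}$ and $C_Q(\xi',r')\subset C_Q(\xi,c'r)$.
\end{lemma}
\begin{proof}
After a translation and a dilation, $\xi=0$, $r=1$ and $\xi'\in\K$. Let $F_Q(\xi')=(z,t,p)$. For some $(h,s)\in C_2$ we have $(z+h,t+s-\inner{h}{p})\in C_1$. Hence $|z|\leq3$ and $|t|\leq5+2\|\xi'\|$. Lemma~\ref{lem:cone} gives $\|\xi'\|^2\leq c^2(9+2\|\xi'\|)$. Thus $\xi'$ and $C_Q(\xi',2)$ lie in bounded sets that depend only on $Q$.
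\end{proof}

\begin{lemma}\label{lem:cover}\quad
\begin{enumerate}
\item If $f$ is a bounded Borel function on $\R^n$ then, for $\mu_Q$-almost every $\xi\in\Gamma$,
\[
\int_{C_Q(\xi,r)}|f-f(\Pi_Q(\xi))|\,d\Leb=o(r^{n+1})\quad\text{as }r\to0.
\]
\item Let $E\subset\Gamma$ and $\theta>0$. Assume that each $\xi\in E$ satisfies $\Leb(\Pi_R(\Gamma\cap\xi\B_r))\leq\theta r^{n+1}$ for all sufficiently small $r$. Then $\Leb(\Pi_R(E))\leq c''\theta\,\Leb(\Pi_Q(E))$, where $c''$ depends only on $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Vitali's argument. Given a family of boxes $C_Q(\xi,r)$ with $\xi\in\Gamma$ and $0<r\leq1$, go through the radii in $]\frac12,1]$, $]\frac14,\frac12],\dots$ and select at each stage a maximal collection of boxes disjoint from each other and from those already selected. We obtain countably many disjoint boxes $C_Q(\xi_j,r_j)$, and each box of the family meets a selected box of at least half its radius. Lemma~\ref{lem:engulf} applies to these two boxes.

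For item {\it 1}, let $g\in L^1(\R^n)$, and let $g^\sharp(\xi)$ be the supremum of the averages of $|g|$ over $C_Q(\xi,r)$, $0<r\leq1$. Selecting among the boxes where the average exceeds $\lambda$, we get
\[
\Leb\big(\Pi_Q(\{g^\sharp>\lambda\})\big)\leq\sum_j\Leb(C_Q(\xi_j,c'r_j))\leq (c')^{n+1}\|g\|_1/\lambda.
\]
The assertion is local, and it holds for continuous $f$ because the boxes shrink to their centres. As in the proof of Lebesgue's differentiation theorem, the general case follows from the last inequality by approximation in $L^1$.

For item {\it 2}, let $U\supset\Pi_Q(E)$ be open. For each $\xi\in E$ choose $r\leq1$ such that $C_Q(\xi,r)\subset U$ and the hypothesis holds at the radius $c'r$. After the selection, the sets $\xi_j\B_{c'r_j}$ cover $E$. Hence
\[
\Leb(\Pi_R(E))\leq\theta\sum_j(c'r_j)^{n+1}\leq\theta (c')^{n+1}\Leb(U)/\Leb(C_1),
\]
and we take the infimum over $U$.
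\end{proof}

By~\eqref{eq:equiv}, the hypothesis of item {\it 2} always holds with $\theta=\Leb(\Pi_R(\B_1))$. Consequently
\begin{equation}\label{eq:compare}
\Leb(\Pi_R(E))\leq c(Q,R)\,\Leb(\Pi_Q(E)),\qquad\forall\,E\subset\Gamma.
\end{equation}
In particular $\mu_Q=J_Q\,\mu$, where $J_Q$ is a Borel function on $\Gamma$ lying between two positive constants.

\section{On tangent sets}
For $\xi\in\Gamma$ and $r>0$, let $\Gamma_{\xi,r}=\delta_{1/r}(\xi^{-1}\Gamma)$. A \emph{tangent set} of $\Gamma$ at $\xi$ is a limit of $\Gamma_{\xi,r_k}$ along a sequence $r_k\to0$. All these sets are closed, are quasimonotone and contain the origin, so they are contained in $\K$.

We call $\xi\in\Gamma$ \emph{regular} if, for every $Q$ with rational entries,
\begin{align}
\Leb\big(C_Q(\xi,r)\setminus\Pi_Q(\Gamma)\big)&=o(r^{n+1}),\label{eq:reg1}\\
\int_{\Gamma\cap\xi\B_r}|J_Q-J_Q(\xi)|\,d\mu&=o(r^{n+1}).\label{eq:reg2}
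\end{align}
Then $\mu$-almost every point is regular. Indeed, \eqref{eq:reg1} is Lemma~\ref{lem:cover}, item {\it 1}, for the characteristic function of $\Pi_Q(\Gamma)$. For~\eqref{eq:reg2}, apply that item with the matrix $I$ to $J_Q\circ(\Pi_I|_\Gamma)^{-1}$, extended by zero, and note that $\Pi_I(\xi\B_r)\subset C_I(\xi,2r)$.

\begin{lemma}\label{lem:blow}
Let $\Lambda$ be a tangent set at a regular point $\xi$, and let $Q$ be rational. Then $\Pi_Q:\Lambda\to\R^n$ is a homeomorphism. Its inverse $\sigma_Q$ satisfies
\[
\int\psi\circ\sigma_Q\,d\Leb=J_Q(\xi)\int\psi\circ\sigma_I\,d\Leb
\]
for every continuous function $\psi$ on $\He$ with compact support.
\end{lemma}
\begin{proof}
Let $\Gamma_k=\Gamma_{\xi,r_k}\to\Lambda$ and $E_k=\Pi_Q(\Gamma_k)$, and let $\sigma^k:E_k\to\Gamma_k$ be the inverse of $\Pi_Q$. By~\eqref{eq:equiv} and~\eqref{eq:reg1}, for each $\ell>0$,
\[
\Leb(C_\ell\setminus E_k)=r_k^{-(n+1)}\Leb\big(C_Q(\xi,\ell r_k)\setminus\Pi_Q(\Gamma)\big)\to0.
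\]
So every $x\in\R^n$ is a limit of points $x_k\in E_k$. Whenever points $x_k\in E_k$ converge to $x$, even along a subsequence, the points $\sigma^k(x_k)$ are bounded by Lemma~\ref{lem:cone}. Their cluster points lie in $\Lambda$ and are mapped to $x$ by $\Pi_Q$. Since $\Pi_Q$ is injective and proper on $\Lambda$, the first assertion follows, and $\sigma^k(x_k)\to\sigma_Q(x)$. By compactness, $\sup_{E_k\cap C_\ell}|\sigma^k-\sigma_Q|\to0$.

Put $\psi_k(\xi')=\psi(\delta_{1/r_k}(\xi^{-1}\xi'))$. The functions $\psi\circ\sigma^k$ vanish outside a fixed compact set, so
\[
r_k^{-(n+1)}\int_\Gamma\psi_k\,d\mu_Q=\int_{E_k}\psi\circ\sigma^k\,d\Leb\to\int\psi\circ\sigma_Q\,d\Leb .
\]
This also holds with $I$ in place of $Q$. The functions $\psi_k$ are uniformly bounded and are supported in $\xi\B_{\ell r_k}$ for a fixed $\ell$. Since $\mu_Q=J_Q\mu$, the identity follows from~\eqref{eq:reg2}.
\end{proof}

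Differentiating this identity with respect to $Q$ will produce Burgers' equation. We need the following known rigidity property, which we prove by the argument of Dafermos~\cite{Daf}.

\begin{lemma}\label{lem:burgers}
Let $V(\theta,t)$ be continuous on $\R^2$, and assume that $\partial_\theta V-\partial_t(V^2/2)=\alpha$ in the sense of distributions, with $\alpha$ constant. Then $V-\alpha\theta$ is constant.
\end{lemma}
\begin{proof}
Replacing $V$ by $V(\theta,t-\alpha\theta^2/2)-\alpha\theta$, we may assume that $\alpha=0$. Then there is a $C^1$ function $\Psi$ with $\partial_t\Psi=V$ and $\partial_\theta\Psi=V^2/2$. By Peano's theorem, a maximal solution of $\gamma'=-V(\theta,\gamma)$ passes through any given point. Along it,
\[
\frac{d}{d\theta}\big[\Psi(\theta,\gamma+\varepsilon)-\Psi(\theta,\gamma)\big]=\frac12\big(V(\theta,\gamma+\varepsilon)-V(\theta,\gamma)\big)^2\geq0 .
\]
The bracket divided by $\varepsilon$ is thus nondecreasing in $\theta$ if $\varepsilon>0$, and nonincreasing if $\varepsilon<0$. Its limit $V(\theta,\gamma(\theta))$ is therefore constant. So every point lies on a full straight line of slope $-V$ along which $V$ is constant. Lines with different slopes meet, and the lemma follows.
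\end{proof}

\begin{proposition}\label{pro:flat}
Every tangent set at a regular point $\xi$ has the form
\[
\Lambda_B=\{(z-Bz,\,t,\,Bz)\::\:z\in\R^m,\ t\in\R\}
\]
for some matrix $B$. Moreover, $|\det(I+RB)|=J_{I+R}(\xi)$ whenever $R$ is rational and $I+R$ is positive definite.
\end{proposition}
\begin{proof}
Let $\Lambda$ be a tangent set. By Lemma~\ref{lem:blow}, $F_I(\sigma_I(z,t))=(z,t,w(z,t))$ for a continuous map $w:\R^n\to\R^m$ with $w(0)=0$. For $R$ as in the statement, consider the homeomorphism
\[
\Phi_R(z,t)=\Pi_{I+R}(\sigma_I(z,t))=\big(z+Rw,\;t-\tfrac12\inner{w}{Rw}\big).
\]
Let $\varphi\in C_c^\infty(\R^n)$. On $\Lambda$, the function $\varphi\circ\Pi_{I+R}$ has compact support, so Lemma~\ref{lem:blow} yields
\begin{equation}\label{eq:jac}
\int\varphi\,d\Leb=J_{I+R}(\xi)\int\varphi\circ\Phi_R\,d\Leb.
\end{equation}

Fix a rational vector $e\neq0$ in $\R^m$, put $v=\inner{e}{w}$, and take $R=\lambda ee^\top$ with $\lambda\in\,]0,1]$ rational. Then $\Phi_R(z,t)=(z+\lambda ve,\,t-\lambda v^2/2)$. By the uniformity in Lemma~\ref{lem:cone}, the functions $\varphi\circ\Phi_R$ vanish outside a compact set independent of $\lambda$. Hence, as $\lambda\to0$,
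\[
\frac{J_{I+R}(\xi)^{-1}-1}{\lambda}\int\varphi\,d\Leb=\int\frac{\varphi\circ\Phi_R-\varphi}{\lambda}\,d\Leb\to\int\Big(v\,\partial_e\varphi-\frac{v^2}{2}\,\partial_t\varphi\Big)d\Leb.
\]
A choice of $\varphi$ with integral one shows that the first quotient has a limit, say $-\alpha_e$. We conclude that
\[
\partial_ev-\partial_t(v^2/2)=\alpha_e
\]
in the sense of distributions on $\R^n$. Since $v$ is continuous, testing with product functions shows that the equation holds on each plane $\{(z+\theta e,t):\theta,t\in\R\}$. By Lemma~\ref{lem:burgers},
\[
\inner{e}{w(z+\theta e,t)}=\inner{e}{w(z,0)}+\alpha_e\theta,\qquad\forall\,z,\theta,t.
\]
Taking $\theta=0$, we see that $w$ does not depend on $t$. Taking for $e$ the basis vectors and their sums, we see that the distributions $s_{ij}=\frac12(\partial_iw_j+\partial_jw_i)$ are constant. Therefore
\[
\partial_j\partial_kw_i=\partial_js_{ik}+\partial_ks_{ij}-\partial_is_{jk}=0,
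\]
so $w(z,t)=Bz$ and $\Lambda=\Lambda_B$. Finally, $\Phi_R$ has constant Jacobian $\det(I+RB)$, and~\eqref{eq:jac} gives the last assertion.
\end{proof}

\begin{theorem}\label{thm:tangent}
At every regular point $\xi$, the sets $\Gamma_{\xi,r}$ converge as $r\to0$ to a set of the form $\Lambda_B$.
\end{theorem}
\begin{proof}
Let $\Lambda_B$ and $\Lambda_{B'}$ be tangent sets at $\xi$. By Proposition~\ref{pro:flat}, the polynomials $\det(I+RB)$ and $\det(I+RB')$ agree for small rational symmetric $R$, and hence for all symmetric $R$. Write $B=S+N$ and $B'=S'+N'$, with $S,S'$ symmetric and $N,N'$ skew. For $R=aa^\top$ the first determinant is $1+\inner{a}{Sa}$, so $S=S'$. For $R=aa^\top+bb^\top$ it is
\[
(1+\inner{a}{Sa})(1+\inner{b}{Sb})-\inner{a}{Sb}^2+\inner{a}{Nb}^2 .
\]
Thus the polynomial $\inner{a}{(N-N')b}\inner{a}{(N+N')b}$ vanishes identically, and $N'=\pm N$. So there are at most two tangent sets at $\xi$.

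The curve $r\mapsto\Gamma_{\xi,r}$ is continuous in a compact metrizable space. Its cluster points as $r\to0$ form a decreasing intersection of nonempty compact connected sets, which is nonempty and connected. Hence there is exactly one.
\end{proof}

The tangent set may fail to be a graph over $\R^n$. As in the classical proof of Mignot's theorem, we discard these points by an argument of Sard type. Let $\Gamma'$ be the set of $\xi\in\Gamma$ at which $\Gamma_{\xi,r}$ converges, as $r\to0$, to
\[
G_M=\{(h,s,Mh)\::\:h\in\R^m,\ s\in\R\}
\]
for some matrix $M=M(\xi)$.

\begin{proposition}\label{pro:sard}
We have $\Leb(\Pi(\Gamma\setminus\Gamma'))=0$. Moreover, $M(\xi)$ is positive semidefinite for every $\xi\in\Gamma'$, and it is symmetric if $\Gamma$ is cyclically quasimonotone.
\end{proposition}
\begin{proof}
By~\eqref{eq:compare} with $R=0$, the points that are not regular have a null image under $\Pi$. Let $\xi$ be regular, with tangent set $\Lambda_B$. If $I-B$ is invertible, then $\xi\in\Gamma'$ with $M=B(I-B)^{-1}$. Otherwise $\Pi(\Lambda_B)$ lies in a hyperplane. The subsets $\Pi(\Gamma_{\xi,r}\cap\B_1)$ of $C_1$ then lie arbitrarily close to that hyperplane when $r$ is small, so
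\[
\Leb(\Pi(\Gamma\cap\xi\B_r))=r^{n+1}\Leb(\Pi(\Gamma_{\xi,r}\cap\B_1))=o(r^{n+1}).
\]
Lemma~\ref{lem:cover}, item {\it 2}, applies to any bounded set of such points with $R=0$ and every $\theta>0$. This proves the first assertion.

If $\inner{h}{Mh}<0$, then $(h,-\frac12\inner{h}{Mh},Mh)$ belongs to $G_M\setminus\K$, which is impossible.

Suppose that $M$ is not symmetric. Then the field $h\mapsto Mh$ has positive circulation along some circle. So there is a cycle $(h_i)$ for which the numbers $\beta_i=\inner{h_{i+1}-h_i}{Mh_i}$ have a positive mean $\beta$. Choose $s_i$ with $s_{i+1}-s_i=\beta-\beta_i$. Along the cycle $(h_i,s_i,Mh_i)$ in $G_M$, all the products in the cyclic condition equal $\beta$. Hence $G_M$ is not cyclically quasimonotone, and neither is $\Gamma$.
\end{proof}

\section{On the differentiability of the polar}
A tangent set describes only those elements of $\Gamma$ that are close to $\xi$ in $\He$. We now show that it controls every element of the polar whose base point is close to $\Pi(\xi)$.

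\begin{lemma}\label{lem:polar}
Let $\xi=(z,t,p)\in\Gamma'$ and $M=M(\xi)$. For every $\varepsilon>0$ there is $r>0$ such that, if $(h,s)\in C_r$ and $(q,\tau)\in\R^m\times\R$ is a nonzero element of $\Gamma^\nu(\xi\cdot(h,s))$, then
\[
\tau>0\quad\text{and}\quad|q/\tau-p-Mh|\leq\varepsilon\big(|h|+|s|^{1/2}\big).
\]
\end{lemma}
\begin{proof}
Let $r_k\to0$ be positive, and define $L_k(h,s)=\xi\cdot(r_kh,r_k^2s)$. Take $(h_k,s_k)\in C_1$ converging to $(h,s)$, and nonzero $(q_k,\tau_k)\in\Gamma^\nu(L_k(h_k,s_k))$. We claim that $\tau_k>0$ for large $k$ and
\begin{equation}\label{eq:claim}
(q_k/\tau_k-p)/r_k\to Mh.
\end{equation}
The transpose of the linear part of $L_k$ sends $(q,\tau)$ to $r_k^2((q-\tau p)/r_k,\tau)$. Up to the factor $r_k^2$, this change of variables turns $\Gamma$ into $\Gamma_{\xi,r_k}$. Hence the unit vector $v_k$ in the direction of $((q_k-\tau_kp)/r_k,\tau_k)$ belongs to $(\Gamma_{\xi,r_k})^\nu(h_k,s_k)$. Any cluster point $v$ of $(v_k)$ therefore belongs to $(G_M)^\nu(h,s)$.

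Let $d=(d',d_n)\in\R^m\times\R$ satisfy $\inner{d}{v}>0$. The relation with the element of $G_M$ over $(h,s)+\lambda d$ gives $\inner{d}{(Mh+\lambda Md',1)}\geq0$ for all $\lambda>0$. Thus $\inner{d}{(Mh,1)}\geq0$ for every such $d$, which forces $v$ to be a positive multiple of $(Mh,1)$. This proves the claim.

For $(h,s)=0$, the lemma follows by applying~\eqref{eq:claim} to a constant sequence $(q,\tau)$. If it failed along a sequence of nonzero points $(h,s)\to0$, we would take as $r_k$ the corresponding values of $\max\{|h|,|s|^{1/2}\}$, and a subsequence would contradict the claim.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $T:\R^n\tos\R^n$ be a quasimonotone operator. At almost every point $x$ of the closure $\overline{D_T}$, the following assertions hold.
\begin{enumerate}
\item $T$ is tangentially differentiable, with a unique direction $u(x)$ and a unique derivative $A(x)$.
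\item $T^\nu$ is tangentially differentiable, with the same direction and derivative.
\item $A(x)$ is positive semidefinite. It is symmetric if $T$ is cyclically quasimonotone.
\end{enumerate}
\end{theorem}
\begin{proof}
For each of the $2n$ vectors $e=\pm e_i$, take orthonormal coordinates in which $e$ is the last basis vector. In these coordinates, let $\Gamma_e$ be the closure of
\[
\{(z,t,p)\in\He\::\:\lambda(p,1)\in T(z,t)\text{ for some }\lambda>0\}.
\]
Then $\Gamma_e$ is quasimonotone, cyclically so if $T$ is, and $T^\nu\subset(\Gamma_e)^\nu$. By Proposition~\ref{pro:sard}, the union of the sets $\Pi(\Gamma_e\setminus\Gamma_e')$ is null. Let $x\in\overline{D_T}$ lie outside it.

There are $(x_k,x_k^*)\in T$ with $x_k\to x$ and $x_k^*/|x_k^*|\to u$, for some unit vector $u$. Choose $e$ with $\inner{e}{u}\geq n^{-1/2}$. Then $u=(p,1)/\kappa$, where $\kappa=|(p,1)|\leq\sqrt n$, and $\xi=(x,p)$ belongs to $\Gamma_e$, hence to $\Gamma_e'$. Let $M=M(\xi)$.

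If $y=\xi\cdot(h,s)$, then $h$ consists of the first $m$ coordinates of $y-x$, and $s=\kappa\inner{y-x}{u}$. The derivative of $q\mapsto(q,1)/|(q,1)|$ at $p$ is $q\mapsto P_u(q,0)/\kappa$. So Lemma~\ref{lem:polar} gives the expansion of Definition~\ref{def:diff} for $T^\nu$, with the linear map $A_0(h,t)=P_u(Mh,0)/\kappa$ in place of $A$. Replacing $A_0$ by $A=A_0P_u$ changes the expansion by $O(|\inner{y-x}{u}|)$, which is absorbed in the remainder. Thus $T^\nu$ is tangentially differentiable at $x$, and so is $T\subset T^\nu$. For $a=(h,t)$ and $b=(h',t')$ in $u^\perp$ we have
\begin{equation}\label{eq:AM}
\inner{b}{Aa}=\inner{h'}{Mh}/\kappa,
\end{equation}
so item {\it 3} follows from Proposition~\ref{pro:sard}.

It remains to prove uniqueness. The direction must be the limit of $x_k^*/|x_k^*|$. Let $a=(h,-\inner{h}{p})\in u^\perp$. The point $(h,0,Mh)$ is a limit of points of $(\Gamma_e)_{\xi,r}$. Hence there are $(y_r,y_r^*)\in T$ with $y_r^*\neq0$,
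\[
y_r=x+ra+o(r)\quad\text{and}\quad\inner{y_r-x}{u}=o(r^2).
\]
Any derivative of $T$ at $x$ must send $a$ to the limit of $(y_r^*/|y_r^*|-u)/r$. The theorem follows.
\end{proof}

For pseudomonotone operators the zeros can be accounted for as well.

\begin{theorem}\label{thm:pseudo}
Let $T:\R^n\tos\R^n$ be a pseudomonotone operator. At almost every $x\in\dom(T)$, one of the following alternatives holds.
\begin{enumerate}
\item $T^\rho(y)=\{0\}$ for all $y$ near $x$.
\item $T^\rho$ has no zeros near $x$, $T^\rho(x)=\{\lambda u(x):\lambda>0\}$, and $T^\rho$ is tangentially differentiable at $x$ with positive semidefinite derivative $A(x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
As observed in~\cite{BC}, the set $Z_{T^\rho}$ is the intersection of the sets $\{x:\inner{x-y}{y^*}\leq0\}$, $(y,y^*)\in T$. So it is closed and convex, and it contains $\co(Z_T)$. We discard the boundaries of these two convex sets, which are null, and the exceptional set of Theorem~\ref{thm:main}.

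If $x\in Z_T$, then $x$ is interior to $\co(Z_T)$. Let $y$ be in this interior, so that $0\in T^\rho(y)$. Any $y^*\in T^\rho(y)$ satisfies $\inner{y'-y}{y^*}\leq0$ for all $y'\in Z_T$, and hence $y^*=0$. This is the first alternative.

Otherwise $T(x)$ contains some $x^*\neq0$. Then $Z_{T^\rho}$ lies in a half-space with $x$ on its boundary, so $x$ is not interior to $Z_{T^\rho}$. Therefore $x$ lies outside this closed set. The second alternative follows from Theorem~\ref{thm:main}, since $T\subset T^\rho\subset T^\nu$ and $T^\rho(x)$ is invariant under positive rescaling.
\end{proof}

\begin{remark}
It is shown in~\cite{BC} that $T$ is $D$-maximal, in the sense of~\cite{Had}, when $T^\rho$ coincides on $\dom(T)$ with the largest pseudomonotone operator equivalent to $T$. By Theorem~\ref{thm:pseudo}, for every pseudomonotone operator on $\R^n$ this equality can fail only on a null set.
\end{remark}

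\begin{remark}\label{rem:mignot}
Mignot's theorem is the case of an operator that does not depend on $t$. If $F:\R^m\tos\R^m$ is monotone, then so is $T(z,t)=F(z)\times\{1\}$. Proposition~\ref{pro:sard} and Lemma~\ref{lem:polar}, with $s=0$, show that for almost every $z\in\dom(F)$ the set $F(z)$ is a singleton $\{p\}$ and the elements of $F(z+h)$ equal $p+Mh+o(|h|)$.

Vittone's theorem~\cite{Vit} in the highest codimension that it covers, namely $m$, is also a particular case. An intrinsic Lipschitz graph of this codimension is a set $\Gamma$ such that $|q|\leq L(|h|+|s|^{1/2})$ for all $(h,s,q)\in\Gamma^{-1}\Gamma$. The automorphism $(z,t,p)\mapsto(z,t-\lambda|z|^2/2,p+\lambda z)$ makes it quasimonotone when $\lambda$ is large. Indeed, a violation would give $|h|<|q|/\lambda$ and $0<s<|q|^2/\lambda$, which is impossible if $L(\lambda^{-1}+\lambda^{-1/2})<1$.
\end{remark}

The derivative satisfies a bound that does not depend on the operator.

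\begin{proposition}\label{pro:integral}
In Theorem~\ref{thm:main}, the map $A$ is measurable. There is a constant $c_n$, depending only on $n$, such that for every Euclidean ball $U$ of radius $r$,
\[
\int_{U\cap\overline{D_T}}\Big(r|A|+r^2|A-A^\top|^2\Big)\,d\Leb\leq c_nr^n.
\]
\end{proposition}
\begin{proof}
Let $\Gamma$ be one of the sets $\Gamma_e$. The map $(\xi,r)\mapsto\Gamma_{\xi,r}$ is continuous, and $M\mapsto G_M$ is continuous and injective on a $\sigma$-compact space. So $\Gamma'$ and $\xi\mapsto M(\xi)$ are Borel. By Lemma~\ref{lem:polar}, $\Pi$ is injective on $\Gamma'$, and hence maps its Borel subsets to Borel sets. Thus $A$ is measurable, and $\mu_0(E)=\Leb(\Pi(E\cap\Gamma'))$ is a Borel measure on $\Gamma$. By~\eqref{eq:compare}, $\mu_0=J_0\mu$ with $J_0$ bounded.

The set $\K_1=\K\cap\Pi_I^{-1}(C_1)$ is compact. By Lemma~\ref{lem:cover}, item {\it 1}, at $\mu$-almost every $\xi\in\Gamma'$ we have
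\begin{align*}
J_0(\xi)\Leb(C_1)&=\lim_{r\to0}r^{-(n+1)}\mu_0\big(\Gamma\cap\xi\delta_r(\K_1)\big)\leq\limsup_{r\to0}\Leb\big(\Pi(\Gamma_{\xi,r}\cap\K_1)\big)\\
&\leq\Leb\big(\Pi(G_M\cap\K_1)\big)=\Leb(C_1)/\det(I+M).
\end{align*}
The second inequality holds because the sets $\Pi(\Gamma_{\xi,r}\cap\K_1)$ eventually lie in any neighbourhood of the compact set $\Pi(G_M\cap\K_1)$. The latter is defined by $|(I+M)h|\leq1$ and $|s-\frac12|Mh|^2|\leq1$, which gives the last equality. Consequently, for Borel sets $E\subset\Gamma'$,
\begin{equation}\label{eq:area}
\int_E\det(I+M)\,d\mu_0\leq\Leb(\Pi_I(E)).
\end{equation}

The principal minors of $M$ are nonnegative, and the one with indices $i<j$ is at least $\frac14(M_{ij}-M_{ji})^2$. Therefore
\[
\det(I+M)\geq1+\tr M+\frac14\sum_{i<j}(M_{ij}-M_{ji})^2 .
\]
By~\eqref{eq:AM}, $|A|+|A-A^\top|^2$ is at most a constant multiple of this quantity. After a translation and a homothety, $U$ is the unit ball. Apply~\eqref{eq:area} to $E=\{(x,p)\in\Gamma':x\in U,\ |p|\leq\sqrt n\}$ and add over the $2n$ choices of $e$.
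\end{proof}

We next obtain an Alexandrov theorem for quasiconvex functions. The classical theorem applies to each sublevel set separately. Here the exceptional set is null in $\R^n$, although no coarea formula is assumed for the function.

\begin{corollary}
Let $f:\R^n\to\R$ be quasiconvex, and let $S_x$ be the closure of $\{y:f(y)\leq f(x)\}$. For almost every $x$ that is not a local maximizer of $f$, the set $S_x$ has a unique outer unit normal $u$ at $x$ and a second fundamental form there. That is, for some symmetric positive semidefinite $A$, the outer unit normals $v$ of $S_x$ at boundary points $y$ satisfy
\[
v=u+A(y-x)+o(|y-x|).
\]
\end{corollary}
\begin{proof}
Let $T(x)$ be the normal cone of $S_x$ at $x$. If $x^*\in T(x)$ and $\inner{y-x}{x^*}>0$, then $f(y)>f(x)$, so $T$ is cyclically quasimonotone. By the supporting hyperplane theorem, $D_T$ contains all points that are not local maximizers. Let $x\in D_T$ be as in Theorem~\ref{thm:main}.

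Each pair $(y,v)$ in the statement belongs to $T^\nu$. Indeed, if $\inner{y'-y}{v}>0$, then $y'\notin S_x$, so $y\in S_x\subset S_{y'}$ and $\inner{y-y'}{y^*}\leq0$ for all $y^*\in T(y')$. Moreover,
\[
0\leq\inner{x-y}{u}\leq\inner{x-y}{u-v},
\]
so $|\inner{y-x}{u}|^{1/2}\leq|y-x|+|v-u|$. Definition~\ref{def:diff} with $\varepsilon=1/2$ gives $|v-u|=O(|y-x|)$. The remainder is therefore $o(|y-x|)$.
\end{proof}

\section{On the sharpness of the remainder}
The square root in~\eqref{eq:main} cannot be avoided, even for continuous gradients. The same example shows that our theorems cannot be deduced from Mignot's by rescaling the operator on suitable pieces of its domain.

\begin{theorem}\label{thm:sharp}
Let $\eta:\,]0,\infty[\,\to\,]0,\infty[$ be nondecreasing, with $\eta(\lambda)\to0$ as $\lambda\to0$. There is a $C^1$ function $f:\R^n\to\R$ whose gradient is pseudomonotone, never vanishes, and has the following properties.
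\begin{enumerate}
\item At every $x\in\R^n$, the direction $u=\nabla f/|\nabla f|$ satisfies
\[
\limsup_{\lambda\to0^+}\frac{|u(x+\lambda e_n)-u(x)|}{\eta(\lambda)\sqrt\lambda}=+\infty .
\]
In particular, if $\eta(\lambda)\geq\sqrt\lambda$, then $u$ is nowhere differentiable.
\item If $E$ is a measurable set of positive measure and $\beta:E\to\,]0,\infty[$ is any function, then $\beta\nabla f$ is not monotone on $E$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $a_k=4^{-k}$ and $r_0=1$. For $k\geq1$, choose $r_k>0$ with $r_k\leq a_kr_{k-1}/24$ and $\eta(9r_k^2)\leq a_k/k$. For $(z,s)\in\R^m\times\R$, define
\[
g(z,s)=s-|z|^2+\sum_{k\geq1}a_kr_k^2\sin\Big(\frac{z_1}{r_k}+\frac{s}{r_k^2}\Big).
\]
Since $\sum a_k=1/3$, the function $g$ is $C^1$, is strictly concave in $z$, and satisfies $2/3\leq\partial_sg\leq4/3$. The equation $t=g(z,f(z,t))$ thus defines a $C^1$ function $f$. Its gradient is a positive multiple of $(p,1)$, where $p=-\nabla_zg(z,f(z,t))$. The set $\{f\leq s\}$ is the hypograph of $g(\cdot,s)$. By strict concavity, $y\neq x$ and $\inner{y-x}{\nabla f(x)}\geq0$ imply $f(y)>f(x)$. Hence $\nabla f$ is pseudomonotone.

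Fix $x=(z,t)$ and let $s_0=f(x)$. As a function of $s$,
\[
p_1=2z_1-\sum_{j\geq1}a_jr_j\cos\Big(\frac{z_1}{r_j}+\frac{s}{r_j^2}\Big).
\]
On at least a third of the interval $[s_0,s_0+2\pi r_k^2]$, the $k$-th cosine differs from its value at $s_0$ by at least $1/2$. On the whole interval, the other terms change by at most
\[
2\pi r_k^2\sum_{j<k}\frac{a_j}{r_j}+2\sum_{j>k}a_jr_j\leq\frac{2\pi r_k^2}{3r_{k-1}}+r_{k+1}\leq\frac{a_kr_k}{4}.
\]
Returning to the variable $t$, we find that
\begin{equation}\label{eq:osc}
|p_1(x+\lambda e_n)-p_1(x)|\geq a_kr_k/4
\end{equation}
for all $\lambda$ in a subset of $]0,9r_k^2]$ of length at least $r_k^2$. For these $\lambda$ we have $\eta(\lambda)\sqrt\lambda\leq3a_kr_k/k$. Since $p$ is a smooth function of $u$, item {\it 1} follows.

Suppose that $\beta\nabla f$ is monotone on $E$. By Remark~\ref{rem:mignot} and Fubini's theorem, there is $x\in E$ at which this map is differentiable relative to $E$, and such that $0$ is a density point of $\{\lambda:x+\lambda e_n\in E\}$. On this last set, $p_1(x+\lambda e_n)-p_1(x)=O(|\lambda|)$. This contradicts~\eqref{eq:osc}, because $r_k/a_k\to0$.
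\end{proof}

\section{On variational inequalities}
We begin with demand correspondences. Let $\Sigma:\R^d\times\R\tos\R^d$ have an arbitrary domain. We think of $\Sigma(a,b)$ as the set of bundles chosen at prices $a$ and wealth $b$, and consider two conditions.
\begin{enumerate}
\item[(W1)] $\inner{x}{a}=b$ for all $x\in\Sigma(a,b)$.
\item[(W2)] There are no $x\in\Sigma(a,b)$ and $x'\in\Sigma(a',b')$ with $\inner{x'}{a}<b$ and $\inner{x}{a'}<b'$.
\end{enumerate}
The first is Walras' law, and the second is implied by the weak axiom of revealed preference. For differentiable demand, Kihlstrom, Mas-Colell and Sonnenschein~\cite{KMS} related the weak axiom to the negative semidefiniteness of the Slutsky matrix. The next theorem shows that the axiom itself produces this matrix.

\begin{theorem}\label{thm:slutsky}
Let $\Sigma$ satisfy {\rm(W1)} and {\rm(W2)}. For almost every $(a,b)\in\dom(\Sigma)$, the set $\Sigma(a,b)$ is a singleton $\{x\}$, and there is a positive semidefinite matrix $M$ with $Ma=M^\top a=0$ such that
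\begin{equation}\label{eq:slutsky}
x'=x-Mh+o\big(|h|+|s|^{1/2}\big)
\end{equation}
as $(h,s)\to0$, uniformly in $x'\in\Sigma(a+h,\,b+\inner{x}{h}+s)$.
\end{theorem}
\begin{proof}
Take $m=d$, and let $\Gamma\subset\He$ be the closure of $\{(a,b,-x):x\in\Sigma(a,b)\}$. By (W1), the products in~\eqref{eq:rel} for two such triples are $b'-\inner{x}{a'}$ and $b-\inner{x'}{a}$. So $\Gamma$ is quasimonotone by (W2). For $\xi=(a,b,-x)$ we have $\xi\cdot(h,s)=(a+h,b+\inner{x}{h}+s)$. Proposition~\ref{pro:sard} and Lemma~\ref{lem:polar} thus give everything except the identities involving $a$.

By (W1), every $(h,s,q)\in\Gamma_{\xi,r}$ satisfies $\inner{q}{a+rh}=-rs$. Letting $r\to0$, we get $\inner{Mh}{a}=0$ for all $h$, that is, $M^\top a=0$. Then $\inner{a}{(M+M^\top)a}=0$, and semidefiniteness gives $Ma=0$.
\end{proof}

The case $s=0$ is a Slutsky-compensated change of prices, so $-M$ is the Slutsky matrix. No derivative with respect to wealth is needed to define it.

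Now let $T:\R^n\tos\R^n$ and $K\subset\R^n$. The solution set of the Stampacchia variational inequality is
\[
S(T,K)=\{x\in K\::\:\exists\,x^*\in T(x),\ \inner{y-x}{x^*}\geq0,\ \forall\,y\in K\}.
\]
Linear perturbations of $T$ do not preserve pseudomonotonicity, so we perturb the constraints instead. Put
\[
K(a,b)=\{x\in K\::\:\inner{x}{a}\leq b\},\qquad\Sigma_T(a,b)=S(T,K(a,b))\setminus S(T,K).
\]
Thus $\Sigma_T(a,b)$ consists of the solutions created by the additional constraint.

\begin{corollary}
Let $T$ be pseudomonotone, or merely quasimonotone, and let $K$ be convex. For almost every $(a,b)\in\R^n\times\R$, either $\Sigma_T(a,b)$ is empty, or it is a singleton and $\Sigma_T$ has the expansion~\eqref{eq:slutsky} at $(a,b)$, with $M$ positive semidefinite and $Ma=M^\top a=0$.
\end{corollary}
\begin{proof}
Let $x\in\Sigma_T(a,b)$, and take $x^*\in T(x)$ such that $x$ minimizes $\inner{\cdot}{x^*}$ on $K(a,b)$. We claim that
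\[
y\in K,\quad\inner{y}{a}<b\quad\Longrightarrow\quad\inner{y-x}{x^*}>0.
\]
Otherwise $\inner{y-x}{x^*}=0$, and $y$ is a local minimizer of $\inner{\cdot}{x^*}$ on $K$. By convexity it is a global one. Then so is $x$, contrary to $x\notin S(T,K)$.

The claim with $y=x$ gives (W1). If (W2) failed for $x$ and $x'$, the claim would make both products in~\eqref{eq:rel} positive for two elements of $T$. Hence Theorem~\ref{thm:slutsky} applies to $\Sigma_T$.
\end{proof}

\end{document}
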